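# Optimal generation of direct samples in tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** In emission tomography, a point drawn from an unknown density $f$ on the unit ball of $\mathbb R^d$ is seen only through a random hyperplane containing it. We determine how many direct observations $n$ such hyperplanes can replace in all decision problems at once. That is, we find the largest order of $m$ for which the data can be transformed into $m$ points whose joint law is close, in total variation, to that of an i.i.d. sample from $f$. For bounded densities of Sobolev smoothness $\beta$ that stay away from zero, the threshold is $n^{2\beta/(2\beta+d-1)}$ if $\beta\ge d/2$ and $n^{2\beta/(2d-1)}$ if $\beta<d/2$. If $f$ may vanish, it falls to $n^{\beta/(2\beta+2d-1)}$. We obtain the whole transition between these cases, with an explicit sampler, a matching lower bound and no logarithmic gap. For $\beta\ge d/2$ and densities away from zero, we also show that no data-driven rule can deliver more points at smoother densities.

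## 1 Introduction

This work concerns the information that a positron emission tomography (PET) experiment carries about a density $f$ on the closed unit ball $\mathrm B\subset\mathbb R^d$, $d\ge2$. Points $X_1,\dots,X_n$ are drawn independently from $f$ and remain hidden. One records the pairs $(S_i,U_i)$, where $S_i$ is an independent uniform direction in $\mathbb S^{d-1}$ and $U_i=\langle S_i,X_i\rangle$. We write $\mathbb P^n_{\mathcal R[f]}$ for the law of these data and $\mathbb P_f^m$ for the law of $m$ direct observations from $f$. For a class $\mathcal D$ of densities, the deficiency of Le Cam [13] is
$$\delta_{n,m}(\mathcal D):=\inf_M\sup_{f\in\mathcal D}\mathrm{TV}\big(M\mathbb P^n_{\mathcal R[f]},\mathbb P^m_f\big),\tag{1.1}$$
where $M$ ranges over Markov kernels and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. If it is small, then any estimator, test or confidence set designed for $m$ direct observations can be applied to the output of $M$, with almost the same risk for every loss in $[0,1]$.

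The comparison of tomographic and direct data goes back to Johnstone and Silverman [9], who compute equivalent sample sizes for the integrated squared error. Further minimax results are due to Korostelev and Tsybakov [11] and Cavalier [7]. Our starting point is the work of Brenner Miguel and Steck [4]. They show that the pointwise squared risk over Sobolev ellipsoids with $\beta>d/2$ has the order $n^{-(2\beta-d)/(2\beta+d-1)}$, and that adaptation costs a logarithm. Each of these results concerns one loss function.

Generating clean samples from corrupted ones is the aim of Bora et al. [3] and Daras et al. [8]. For direct data, Axelrod et al. [1, 2] show that producing additional samples can be easier than learning the distribution. We know of no earlier determination of the threshold for (1.1) in tomography.

Our main result is the following. Let $\mathcal D$ be a Sobolev class of smoothness $\beta>0$ and sufficiently large radius, whose members satisfy $a\le f\le b$. The lower bound $a\geq 0$ may depend on $n$. Put
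$$m_n^*:=\alpha\,\min\Big\{n^{\frac{2\beta}{2\beta+d-1}},\ (n\alpha^2)^{\frac{2\beta}{2d-1}}\Big\},\qquad \alpha:=\max\Big\{a,\ n^{-\frac{\beta}{2\beta+2d-1}}\Big\}.\tag{1.2}$$
Then
$$\delta_{n,m}(\mathcal D)\to0\ \text{ if } m/m_n^*\to0,\qquad \delta_{n,m}(\mathcal D)\to1\ \text{ if } m/m_n^*\to\infty .$$

Several ingredients have precedents. Passing from Poisson to Gaussian observations is central to the equivalence theory of Nussbaum [17] and Brown et al. [5], and Ray and Schmidt-Hieber [18] quantify the effect of small densities on it. We give up a constant factor in the sample size and gain an exponentially small error. Taking the positive part of an unbiased signed kernel, and inverting Gaussian smoothing, are devices used by Lou, Bresler and Pananjady [14, 15]. Our thinning step is exact. It is a Gaussian analogue of the Bernoulli factory of Keane and O'Brien [10], built from randomised telescoping sums in the spirit of Rhee and Glynn [19].

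The rest of this section recalls the Radon transform and constructs the sampler. Section 2 contains the upper and lower bounds on the deficiency. Section 3 treats unknown smoothness, and Section 4 evaluates the threshold in examples. All proofs are collected in Section 5.

**Radon transform.** Let $\mathcal R[f](s,u)$ be the integral of $f$ over the hyperplane $\{y:\langle s,y\rangle=u\}$, and let $\rho_d$ be the surface area of $\mathbb S^{d-1}$. Each observation has the density $g:=\rho_d^{-1}\mathcal R[f]$ on $\mathcal Z:=\mathbb S^{d-1}\times[-1,1]$. We use the Fourier transform $\mathcal F[f](\xi)=\int e^{i\langle\xi,y\rangle}f(y)\,dy$. By the projection theorem [16], the Fourier transform of $\mathcal R[f](s,\cdot)$ at $t$ equals $\mathcal F[f](ts)$.

For a real function $\kappa\in C_c^\infty(\mathbb R^d)$ define the real function
$$\kappa^\sharp(s,u):=\frac{\rho_d}{2(2\pi)^d}\int_{\mathbb R}|t|^{d-1}\mathcal F[\kappa](ts)e^{-itu}\,dt .$$
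Fourier inversion in polar coordinates gives $\mathbb E[\kappa^\sharp(S_1,\langle S_1,y\rangle)]=\kappa(y)$, and hence
$$\langle\kappa^\sharp,g\rangle_{L^2(\mathcal Z)}=\int\kappa f .\tag{1.3}$$
For the norms in $L^2(\mathbb S^{d-1}\times\mathbb R)$, Plancherel's identity gives
$$\|\kappa^\sharp\|^2=C_d\int\|\xi\|^{d-1}|\mathcal F[\kappa](\xi)|^2d\xi,\qquad\|\mathcal R[\kappa]\|^2=\frac1\pi\int\|\xi\|^{1-d}|\mathcal F[\kappa](\xi)|^2d\xi.\tag{1.4}$$

**Sampling strategy.** Throughout, $\mathrm B_t$ is the centred ball of radius $t$, $|\mathrm B|$ is the volume of $\mathrm B$, and $Z$ is a standard normal variable. We fix $b\ge2/|\mathrm B|$ and an order $r\in\mathbb N$. In this section, the constants $c,C>0$ depend only on $d,r,b$.

Fix a radial $\chi\in C_c^\infty(\mathbb R^d)$ with $\mathbf 1_{\mathrm B_{1/4}}\le\chi\le\mathbf 1_{\mathrm B_{1/2}}$. Let $(p_k)$ be an orthonormal basis of the polynomials of degree less than $r$ in $L^2(\chi(z)\,dz)$. For $x\in\mathrm B$ and $0<h\le1/2$ set
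$$\kappa_x(z):=\chi(z)\sum_kp_k(x)p_k(z),\qquad\kappa_{h,x}(y):=h^{-d}\kappa_x\Big(\frac{y-(1-h)x}{h}\Big),\qquad f_h(x):=\int\kappa_{h,x}f.$$
The kernel $\kappa_{h,x}$ is supported in $\mathrm B\cap(x+\mathrm B_{2h})$, so a jump of $f$ at the boundary of $\mathrm B$ causes no bias.

The sampler rests on two lemmas. The first converts the data into Gaussian observations whose variance does not depend on $f$.

**Lemma 1.1.** *There are a finite orthonormal system $(e_\iota)$ in $L^2(\mathcal Z)$, a number $\tau^2\le C/n$ and a Markov kernel, all depending only on $n,d,r,b$, with the following properties.*

*(i) For every density $f\le b$ on $\mathrm B$, the kernel maps the data to a vector $(Y_\iota)$ whose law is within $Ce^{-cn^{1/5}}$ of $\bigotimes_\iota\mathrm N(\langle e_\iota,g\rangle,\tau^2)$ in total variation.*

*(ii) The orthogonal projection $\Pi$ onto the span of $(e_\iota)$ satisfies $\|\kappa_{h,x}^\sharp-\Pi\kappa^\sharp_{h,x}\|_{L^2(\mathcal Z)}\le Ch^r$ for all $x\in\mathrm B$ and $(nb^2)^{-1/(2d-1)}\le h\le1/2$.*

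The second lemma allows exact rejection sampling from an intensity that can only be evaluated with Gaussian noise.

**Lemma 1.2.** *There are universal numbers $w_j\ge0$, $\sigma_j>0$ and continuous functions $\psi_j:\mathbb R\to[0,1]$, $j\in\mathbb N$, such that $\sum_jw_j\sigma_j^{-2q}<\infty$ for every integer $q\ge1$, and*
$$\sum_jw_j\,\mathbb E[\psi_j(\theta+\sigma_jZ)]=\theta\qquad\text{for all }\theta\ge1.\tag{1.5}$$

Let $0\le a\le\alpha\le b$ with $\alpha>0$. In this section $\alpha$ is a free parameter. With a constant $C_0\ge1$, put
$$h:=C_0\max\Big\{\Big(\frac m{n\alpha}\Big)^{\frac1{d-1}},\ (n\alpha^2)^{-\frac1{2d-1}}\Big\}\tag{1.6}$$
and assume $h\le1/2$. Let $h_\ell:=2^\ell h$, let $J$ be the largest $\ell$ with $h_\ell\le1/2$, and set
$$N_\ell:=2^{\ell(d+1/2)}\max\{1,m\alpha h^d\}.$$
By Dini's theorem, there is a finite set $\mathcal J\subset\mathbb N$ such that the terms of (1.5) outside $\mathcal J$ sum to at most $e^{-m}/(2m\alpha|\mathrm B|)$ for all $\theta\in[1,1+b/\alpha]$. The sampler $M_{n,m}$ has five steps.

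1. Compute $(Y_\iota)$ from the data as in Lemma 1.1.

2. For each $j\in\mathcal J$, draw an independent Poisson process on $\mathrm B$ with constant intensity $2m\alpha w_j$. The resulting points $x_i$, together with their types $j_i$, are called candidates.

3. Let $\ell_i$ be the smallest $\ell\in\{0,\dots,J\}$ for which
$$\sum_{i':\ \|x_{i'}-x_i\|\le4h_\ell}\sigma_{j_{i'}}^{-2}\le N_\ell,\tag{1.7}$$
and put $\kappa_i:=\kappa_{h_{\ell_i},x_i}$. If there is no such $\ell$, put $\ell_i:=J+1$ and $\kappa_i:=0$.

4. Form
$$V_i:=\frac1{\alpha\sigma_{j_i}}\sum_\iota\langle\kappa_i^\sharp,e_\iota\rangle Y_\iota,\qquad\Sigma_{ii'}:=\frac{\tau^2\langle\Pi\kappa_i^\sharp,\Pi\kappa_{i'}^\sharp\rangle}{\alpha^2\sigma_{j_i}\sigma_{j_{i'}}}.$$
Draw $V'\sim\mathrm N(0,I-\Sigma)$ independently of the data, and set $W_i:=\sigma_{j_i}(V_i+V_i')+1-a/\alpha$.

5. Keep each $x_i$ independently with probability $\psi_{j_i}(W_i)$. Return $m$ of the kept points, drawn at random without replacement. If fewer than $m$ are kept, return an arbitrary value.

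**Proposition 1.3.** *If $C_0=C_0(d,r,b)$ is large enough, then $I-\Sigma$ is always positive semidefinite. Moreover, every density with $a\le f\le b$ on $\mathrm B$ satisfies*
$$\begin{aligned}\mathrm{TV}\big(M_{n,m}\mathbb P^n_{\mathcal R[f]},\mathbb P_f^m\big)\le{}& C\sqrt{\frac m\alpha}\Big(h^r+\max_{0\le\ell\le J}2^{-\ell r}\|f_{h_\ell}-f\|_{L^2(\mathrm B)}\Big)\\&+2|\mathrm B|\,m(\alpha-a)+2e^{-m/4}+Ce^{-cn^{1/5}}.\end{aligned}$$

Unlike a risk bound for a kernel estimator, this inequality has a bias term but no variance term. Step 4 completes the correlated reconstruction noise to independent noise of known size, and Step 5 absorbs that noise exactly. Step 3 widens the kernel at the few places where the candidates demand too much precision, which avoids a logarithmic loss.

## 2 Minimax theory

Write $\|F\|_\beta^2:=\int(1+\|\xi\|^2)^\beta|\mathcal F[F](\xi)|^2d\xi$. For $\beta,L>0$, let $\mathcal D_a^\beta(L)$ be the set of densities $f$ on $\mathrm B$ with $a\le f\le b$ that agree on $\mathrm B$ with some $F$ satisfying $\|F\|_\beta^2\le L$. We assume from now on that $0\le a\le1/(4|\mathrm B|)$. For large $L$ the class contains the uniform density on the ball, which appears in the simulations of [4] but lies outside the theory there.

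Let $\alpha$ and $m_n^*$ be given by (1.2). In terms of the two frequencies
$$K_1:=n^{\frac1{2\beta+d-1}},\qquad K_2:=(n\alpha^2)^{\frac1{2d-1}},\qquad K_*:=\min\{K_1,K_2\},$$
we have
$$m_n^*=\alpha K_*^{2\beta},\qquad K_*\ge n^{\frac1{2\beta+2d-1}}\ge\alpha^{-1/\beta}.\tag{2.1}$$
In particular, $n^{\beta/(2\beta+2d-1)}\le m_n^*\le\alpha n$. Bounding the bias in Proposition 1.3 yields the first half of the main result.

**Corollary 2.1 (Upper bound on the deficiency).** *Let $\beta,L>0$. There is a constant $C=C(\beta,L,b,d)$ such that, for all $n,m\in\mathbb N$ and all $a\in[0,1/(4|\mathrm B|)]$,*
$$\delta_{n,m}\big(\mathcal D_a^\beta(L)\big)\le C\sqrt{\frac{m+\log n}{m_n^*}}.$$
*Hence the deficiency tends to zero whenever $m/m_n^*\to0$.*

Above this threshold, every Markov kernel fails completely.

**Theorem 2.2 (Lower bound on the deficiency).** *Let $\beta>0$. There is a constant $L_{\beta,d}$ such that, for all $L\ge L_{\beta,d}$ and all sequences $a=a_n\in[0,1/(4|\mathrm B|)]$ and $m=m_n$ with $m/m_n^*\to\infty$,*
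$$\lim_{n\to\infty}\delta_{n,m}\big(\mathcal D_a^\beta(L)\big)=1.$$

The two terms in (1.2) have different causes. The first comes from an oscillation of frequency $K_1$ that the direct sample detects and the tomographic sample misses.

The second comes from positivity. On a cell of width much smaller than $1/K_2$, the data say little about the height of $f$. The probability that any sampler places a point there is then nearly log-convex in that height. For a direct sample it is nearly linear. The discrepancy is invisible in a single cell, but it becomes detectable when many cells are combined.

**Remark 2.3.** For fixed $a>0$, the threshold is
$$m_n^*\asymp n^{2\beta/(\max\{2\beta,d\}+d-1)}.$$
Let $\beta>d/2$. The pointwise squared risk with $m$ direct observations has the order $m^{-(2\beta-d)/(2\beta)}$, compare [6] for $d=1$. At $m=m_n^*$ this is $n^{-(2\beta-d)/(2\beta+d-1)}$, the rate of [4]. In this sense, local estimation is a worst-case task for tomography: no decision problem loses more of the sample. Matching the integrated squared errors $m^{-2\beta/(2\beta+d)}$ and $n^{-2\beta/(2\beta+2d-1)}$ gives a polynomially larger equivalent sample size, which is therefore not valid for all tasks.

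**Remark 2.4.** One could instead estimate $f$ and draw from the estimate $\widehat f$. For $\mathbb P^m_{\widehat f}$ to be close to $\mathbb P_f^m$, the squared Hellinger error must be $o(1/m)$. For fixed $a>0$, the usual tomographic rate (compare [11]) then allows only $m\ll n^{2\beta/(2\beta+2d-1)}$. This is smaller than $m_n^*$ by a power of $n$ for every $\beta>0$. For $a=0$, in contrast, $m_n^*=n^{\beta/(2\beta+2d-1)}$ is just the reciprocal of the usual $L^1$ estimation error.

## 3 Data-driven method

Now fix $a>0$ and take $\alpha=a$. The bandwidth (1.6) is determined by the numbers of points observed and requested. It involves neither $\beta$ nor $L$, so the sampler adapts without the logarithmic price that [4] proves for local estimation.

**Corollary 3.1.** *Fix $a>0$ and $r\in\mathbb N$, and let $M_{n,m}$ be the sampler with $\alpha=a$. For every $\beta\in(0,r]$, every $L>0$ and every sequence $m\to\infty$ with $m/m_n^*\to0$,*
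$$\sup_{f\in\mathcal D_a^\beta(L)}\mathrm{TV}\big(M_{n,m}\mathbb P^n_{\mathcal R[f]},\mathbb P_f^m\big)\to0.$$

One may also wish to choose $m$ from the data, and to deliver more points when $f$ looks smooth. To formalise this, we let a kernel return either $m$ points or a refusal $\dagger$. We require only that the points are correctly distributed when it does return them.

**Theorem 3.2 (Lower bound for data-driven sample sizes).** *Fix $a>0$, $\beta\ge d/2$ and $L>0$, and let $m/m_n^*\to\infty$. Let $M_n$ be Markov kernels with values in $\mathrm B^m\cup\{\dagger\}$, and put $p_n(f):=M_n\mathbb P^n_{\mathcal R[f]}(\mathrm B^m)$. Suppose that*
$$\sup_{f\in\mathcal D_a^\beta(L)}\ \sup_{A\subseteq\mathrm B^m}\big|M_n\mathbb P^n_{\mathcal R[f]}(A)-p_n(f)\,\mathbb P_f^m(A)\big|\to0.\tag{3.1}$$
*Then $p_n(f)\to0$ for every $f\in\mathcal D_{a'}^\beta(L')$ with $a'>a$, $L'<L$ and $\|f\|_\infty<b$.*

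In this regime the threshold thus binds at every density that satisfies the constraints strictly, including infinitely smooth ones.

## 4 Numerical illustration

The table lists the exponent $\gamma$ for which about $n^\gamma$ direct observations can be generated. The entries are computed from (1.2) and Remark 2.4, not from simulations.

| $d$ | $\beta$ | optimal, $a>0$ fixed | estimate then sample, $a>0$ fixed | optimal, $a=0$ |
|---|---|---|---|---|
| 2 | 1/2 | 1/3 | 1/4 | 1/8 |
| 2 | 1 | 2/3 | 2/5 | 1/5 |
| 2 | 2 | 4/5 | 4/7 | 2/7 |
| 3 | 1 | 2/5 | 2/7 | 1/7 |
| 3 | 2 | 2/3 | 4/9 | 2/9 |

All regimes can occur at a single smoothness. For $d=\beta=2$ and $a=n^{-s}$, the exponent is $4/5-s$ for $0<s\le1/5$, then $(4-11s)/3$ for $1/5\le s\le2/7$, and $2/7$ thereafter. Our results determine the order of the threshold. They do not identify the limit of the deficiency when $m/m_n^*$ tends to a positive constant.

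## 5 Appendix

### 5.1 Useful inequalities

We use the following standard facts. See [20, Chapter 2] for (b) and [12, Chapters 3–5] for the theory behind (c).

**(a)** If $N$ is binomial or Poisson with mean at most $\mu$, then $\mathbb P(N\ge2\mu)\le e^{-\mu/3}$. If $N$ is Poisson with mean $\mu$, then $\mathbb P(N\le\mu/2)\le e^{-\mu/8}$.

**(b)** We have $2\,\mathrm{TV}(P,Q)^2\le\mathrm{KL}(P,Q)$ and $\mathrm{KL}(P^n,Q^n)\le n\chi^2(P,Q)$.

**(c)** Let $\Xi$ be a Poisson process with finite intensity measure $\mu$. Independent labelling splits $\Xi$ into independent Poisson processes. For bounded $\varphi$, the $q$-th cumulant of $\sum_{z\in\Xi}\varphi(z)$ is $\int\varphi^qd\mu$. For $H\ge0$, the Mecke formula states that
$$\mathbb E\sum_{z\in\Xi}H(z,\Xi)=\int\mathbb E[H(z,\Xi\cup\{z\})]\,d\mu(z).$$
Finally, the total variation distance between two Poisson processes is at most the $L^1$ distance between their intensities, as one sees by coupling their common parts.

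### 5.2 Proofs of Section 1

We begin with a scalar form of Lemma 1.1.

**Lemma 5.1.** *For each $\Lambda>0$ there is a Markov kernel $Q$ from $\mathbb N_0$ to $\mathbb R$ such that*
$$\mathrm{TV}\big(Q\,\mathrm{Poi}(\mu),\mathrm N(\mu,100\Lambda)\big)\le5e^{-\Lambda}\qquad\text{for all }\mu\in[0,\Lambda].$$

*Proof.* Let $\sigma^2=100\Lambda$ and let $\gamma_\sigma$ be the $\mathrm N(0,\sigma^2)$ density. Define the Hermite polynomials by $\sum_kH_k(z)t^k/k!=e^{tz-t^2/2}$, and put
$$q_k(y):=\gamma_\sigma(y)\,\sigma^{-k}H_k(\sigma+y/\sigma).$$
The generating function at $t=\mu/\sigma$ gives
$$\sum_ke^{-\mu}\frac{\mu^k}{k!}q_k(y)=\gamma_\sigma(y-\mu).\tag{5.1}$$
We have $H_k(\sigma+z)=\sum_j\binom kj\sigma^{k-j}H_j(z)$. By orthogonality, $\int q_k=1$ and
$$\mathbb E\big[\sigma^{-2k}H_k(\sigma+Z)^2\big]=\sum_j\binom kj^2j!\,\sigma^{-2j}\le(1+k/\sigma^2)^k.$$

The polynomial $H_k$ is the characteristic polynomial of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{k-1}$. It is therefore positive on $(2\sqrt k,\infty)$. By the Cauchy–Schwarz inequality, the mass $\varepsilon_k$ of the negative part of $q_k$ satisfies
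$$\varepsilon_k\le\mathbb P(\sigma+Z\le2\sqrt k)^{1/2}\,(1+k/\sigma^2)^{k/2}.$$
For $k\le4\Lambda$, this is at most $e^{-9\Lambda}e^{0.08\Lambda}\le e^{-\Lambda}$. For $k=z\Lambda$ with $z>4$, the bound $k!\ge(k/e)^k$ gives
$$e^{-\mu}\frac{\mu^k}{k!}\varepsilon_k\le\Big(\frac ez\sqrt{1+z/100}\Big)^k\le0.7^k.$$
These terms sum to at most $0.7^{4\Lambda}/0.3\le4e^{-\Lambda}$.

Let $Q(k,\cdot)$ have the density $\max\{q_k,0\}/(1+\varepsilon_k)$. Its $L^1$ distance from $q_k$ is $2\varepsilon_k$. By (5.1), the total variation error is at most $\sum_ke^{-\mu}\mu^k\varepsilon_k/k!\le5e^{-\Lambda}$. ∎

*Proof of Lemma 1.1.* Project the $2d$ faces of the cube $[-1,1]^d$ radially onto the sphere and add the coordinate $u$. This divides $\mathcal Z$, up to null sets, into the images of $2d$ smooth charts defined on $[-1,1]^d$, with Jacobians bounded above and below. Divide each chart domain into $T^d$ congruent cubes, where $T:=\lceil n^{2/(3d-1)}\rceil$, and call their images cells.

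On each cell take an $L^2(\mathcal Z)$-orthonormal basis of the polynomials of degree less than $r_1:=5(d+r)$ in the chart coordinates, extended by zero. Together these form the system $(e_\iota)$. There are $D=D(d,r)$ functions per cell. Equivalence of norms on polynomials gives $\|e_\iota\|_\infty\le E:=CT^{d/2}$.

For (i), draw $N\sim\mathrm{Poi}(n/2)$ and use the first $N$ observations. By (a), they may be treated as a Poisson process of intensity $ng/2$, at a cost of $e^{-n/6}$ in total variation. Give a point $z$ the label $(\iota,\pm)$ with probability $e_\iota^\pm(z)/(DE)$, where $e_\iota^\pm$ are the positive and negative parts. With the remaining probability, discard it. The label counts are independent Poisson variables. Since $g\le C$, their means satisfy
$$\mu_\iota^\pm=\frac n{2DE}\int e_\iota^\pm g\le\Lambda:=CnT^{-d}.$$

Apply Lemma 5.1 independently to each count, obtaining $G_\iota^\pm$, and put $Y_\iota:=2DE(G_\iota^+-G_\iota^-)/n$. Up to an error $CT^de^{-\Lambda}$, the $Y_\iota$ are independent and normal, with means $\langle e_\iota,g\rangle$ and variance
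$$\tau^2=200\Lambda(2DE/n)^2\le C/n.$$
As $\Lambda\ge cn^{(d-1)/(3d-1)}\ge cn^{1/5}$, claim (i) follows.

For (ii), a change of variables shows that
$$\kappa_{h,x}^\sharp(s,u)=h^{-d}\kappa_x^\sharp\Big(s,\frac{u-(1-h)\langle s,x\rangle}h\Big).$$
Every derivative of $\kappa_x^\sharp$ is bounded, uniformly in $x\in\mathrm B$. Hence the derivatives of order $r_1$ of $\kappa_{h,x}^\sharp$ in the charts are bounded by $Ch^{-d-r_1}$. Taylor's theorem on each cell gives an approximation error of at most $Ch^{-d}(hT)^{-r_1}$. The lower bound on $h$ implies $T\ge ch^{-(4d-2)/(3d-1)}\ge ch^{-6/5}$. The error is thus at most $Ch^{r_1/5-d}=Ch^r$. ∎

*Proof of Lemma 1.2.* It suffices to write $\theta$, for $\theta\ge1$, as a countable sum of terms $\mathbb E[\Psi(\theta+\sigma Z)]$, with bounded continuous $\Psi\ge0$ and with $\sum\|\Psi\|_\infty\sigma^{-2q}<\infty$ for every integer $q\ge1$. We can then take $w=\|\Psi\|_\infty$ and $\psi=\Psi/w$, with $\psi=0$ if $w=0$. We use two families of terms.

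*Large noise levels.* For $l\ge0$ let $s_l:=\epsilon2^{3l/4}$ and $v_l:=(s_{l+1}^2-s_l^2)^{1/2}$. Define
$$\Gamma_l(\theta):=\mathbb E\min\{\theta+s_lZ,2^l\},\qquad G_l(y):=\mathbb E\min\{y+v_lZ,2^{l+1}\}-\min\{y,2^l\}.$$
Then $\Gamma_{l+1}(\theta)-\Gamma_l(\theta)=\mathbb E[G_l(\theta+s_lZ)]$. Jensen's inequality gives $G_l\le2^l$. Moreover, $G_l$ decreases to the left of $2^l$ and increases to the right of it. Thus $G_l\ge-\eta_l$, where $\eta_l:=\mathbb E(v_lZ-2^l)_+$.

The inequality $(y-t)_+\le y^6/t^5$ for $t>0$ shows that $\eta_l\le C\epsilon^62^{-l/2}$. It also shows that $\Gamma_l(\theta)\to\theta$. With $\Psi_l:=G_l+\eta_l\ge0$ we obtain
$$\theta=\sum_{l\ge0}\mathbb E[\Psi_l(\theta+s_lZ)]+R(\theta),\qquad R:=\Gamma_0-\sum_l\eta_l .$$
The summability condition holds because $\|\Psi_l\|_\infty\le C2^l$ and $s_l^2=\epsilon^22^{3l/2}$.

On $[1,\infty)$ we have $1-\epsilon\le\Gamma_0\le1$. Fix $\epsilon$ so small that $R\ge1/2$ there. All derivatives of $R$ of positive order are bounded. After changing $R$ on $(-\infty,1)$, we may assume that $R\ge1/4$ on $\mathbb R$ and that $R$ and all its derivatives are bounded.

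*Small noise levels.* Take an even $\phi\in C_c^\infty(\mathbb R)$ that equals one near zero. Let $\Phi_0$ and $\Phi_1$ be the Schwartz functions with Fourier transforms $e^{t^2/2}\phi(t)$ and $e^{t^2/2}(\phi(t)-\phi(2t))$. With $s_l':=\epsilon'2^{-l}$, put
$$R_0(y):=\int\Phi_0(z)R(y-s_0'z)\,dz,\qquad R_l(y):=\int\Phi_1(z)R(y-s_l'z)\,dz\quad(l\ge1).$$
Gaussian smoothing cancels the exponential factors, and the multipliers telescope. Hence $\sum_{l\le k}\mathbb E[R_l(\cdot+s_l'Z)]$ is the convolution of $R$ with the kernel whose Fourier transform is $\phi(s_k't)$. It converges to $R$ as $k\to\infty$.

All moments of $\Phi_1$ vanish, so Taylor's theorem gives $\|R_l\|_\infty\le C_q(s_l')^q$ for all $l,q\ge1$. Since $\int\Phi_0=1$, we also have $\|R_0-R\|_\infty\le C\epsilon'$. Set
$$\Psi_l':=R_l+\|R_l\|_\infty\quad(l\ge1),\qquad\Psi_0':=R_0-\sum_{l\ge1}\|R_l\|_\infty .$$
For small $\epsilon'$, all these functions are nonnegative. They satisfy the summability condition, and $\sum_{l\ge0}\mathbb E[\Psi_l'(\theta+s_l'Z)]=R(\theta)$. ∎

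*Proof of Proposition 1.3.* We first bound $\Sigma$. We then compare the $W_i$ with ideal evaluations of $f$, and finally analyse the ideal sampler.

*The covariance.* Fix the candidates and a unit vector $(c_i)$. For $\ell\le J$ put
$$F_\ell:=\sum_{i:\ \ell_i=\ell}c_i\sigma_{j_i}^{-1}\kappa_i.$$
If two kernels of level $\ell$ contain a point $y$ in their supports, their candidates are within distance $4h_\ell$ of each other. By (1.7), the sum of $\sigma_{j_i}^{-2}$ over all level-$\ell$ kernels whose support contains $y$ is therefore at most $N_\ell$. Applying the Cauchy–Schwarz inequality at each $y$ and integrating gives
$$\|\nabla^kF_\ell\|_2^2\le CN_\ell h_\ell^{-d-2k},\qquad k\in\{0,d-1\}.$$
By (1.4),
$$\|F_\ell^\sharp\|^2\le C\|F_\ell\|_2\|\nabla^{d-1}F_\ell\|_2\le CN_\ell h_\ell^{1-2d}.$$
Since $\Pi$ is a contraction and $d\ge2$, we obtain from (1.6)
$$\Big(\sum_{i,i'}c_ic_{i'}\Sigma_{ii'}\Big)^{1/2}\le\frac\tau\alpha\sum_{\ell\le J}\|F_\ell^\sharp\|\le C\Big(\frac{\max\{1,m\alpha h^d\}}{n\alpha^2h^{2d-1}}\Big)^{1/2}\sum_{\ell\ge0}2^{\ell(3-2d)/4}\le CC_0^{-(d-1)/2}.$$
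The constant $C$ does not depend on $C_0$. We choose $C_0$ so that the right-hand side is at most one.

*Comparison with ideal evaluations.* By Lemma 1.1(i), we may assume that $(Y_\iota)$ is exactly Gaussian, at a cost of $Ce^{-cn^{1/5}}$. Put $\widetilde f_\ell(x):=\langle\Pi\kappa_{h_\ell,x}^\sharp,g\rangle$ for $\ell\le J$, and $\widetilde f_{J+1}:=0$. Given the candidates, $V+V'$ has covariance $I$. The $W_i$ are therefore conditionally independent, with
$$W_i\sim\mathrm N\big(1+(\widetilde f_{\ell_i}(x_i)-a)/\alpha,\ \sigma_{j_i}^2\big).$$
Define ideal variables $W_i^\circ$ in the same way, with $f$ in place of $\widetilde f_{\ell_i}$.

Let $\pi_\ell(x,j)$ be the probability that an additional candidate $(x,j)$ receives level $\ell$. By the Mecke formula, the Kullback–Leibler divergence between the two joint laws of candidates and evaluations is
$$\mathbb E\sum_i\frac{(\widetilde f_{\ell_i}(x_i)-f(x_i))^2}{2\alpha^2\sigma_{j_i}^2}=\frac m\alpha\sum_{j\in\mathcal J}\frac{w_j}{\sigma_j^2}\sum_{\ell=0}^{J+1}\int_{\mathrm B}\pi_\ell(x,j)\big(\widetilde f_\ell(x)-f(x)\big)^2dx.\tag{5.2}$$

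Let $\ell\ge1$ and $q:=4r+2$. Let $\Theta$ be the sum of $\sigma_{j_i}^{-2}$ over the candidates within distance $4h_{\ell-1}$ of $x$. By (c) and Lemma 1.2, the first $q$ cumulants of $\Theta$ are at most $C\nu$, where
$$\nu:=2^{(\ell-1)d}\max\{1,m\alpha h^d\}\ge1.$$
Hence $\mathbb E[\Theta^q]\le C\nu^q$. A candidate of level $\ell$ violates (1.7) at level $\ell-1$, and $N_{\ell-1}=2^{(\ell-1)/2}\nu$. Markov's inequality gives
$$\pi_\ell(x,j)\le\mathbb P\big(\sigma_j^{-2}+\Theta>N_{\ell-1}\big)\le C(1+\sigma_j^{-2q})\,2^{-\ell(2r+1)}.$$
The final bound is trivially true for $\ell=0$ as well.

Let $\mathfrak b:=h^r+\max_{\ell\le J}2^{-\ell r}\|f_{h_\ell}-f\|_{L^2(\mathrm B)}$. By (1.3) and Lemma 1.1(ii), $|\widetilde f_\ell-f_{h_\ell}|\le Ch_\ell^r$ for $\ell\le J$. Also $2^{-(J+1)}<2h$ and $\|f\|_2^2\le b$. Consequently
$$2^{-\ell r}\|\widetilde f_\ell-f\|_{L^2(\mathrm B)}\le C\mathfrak b\qquad\text{for all }\ell\le J+1.$$
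Using Lemma 1.2 once more, (5.2) is at most $Cm\mathfrak b^2/\alpha$. By (b), replacing $W$ with $W^\circ$ costs at most $C\mathfrak b\sqrt{m/\alpha}$ in total variation.

*The ideal sampler.* Put $\theta(x):=1+(f(x)-a)/\alpha\in[1,1+b/\alpha]$. When Step 5 uses $W^\circ$, the kept points form a Poisson process with intensity
$$2m\alpha\sum_{j\in\mathcal J}w_j\,\mathbb E[\psi_j(\theta(x)+\sigma_jZ)].$$
By (1.5) and the choice of $\mathcal J$, this is within $e^{-m}$ of $2m(f+\alpha-a)$ in $L^1(\mathrm B)$. By (c), the process is within $e^{-m}+2|\mathrm B|m(\alpha-a)$ of a Poisson process with intensity $2mf$. The latter has at least $m$ points except with probability $e^{-m/4}$. Given their number, its points in random order are i.i.d. with density $f$. Adding the errors completes the proof. ∎

### 5.3 Proofs of Section 2

From here on, constants may also depend on $\beta$ and $L$, but not on $n$, $m$ or $a$.

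*Proof of Corollary 2.1.* Take an integer $r\ge\beta$, and let $F$ be an extension of $f$ with $\|F\|^2_\beta\le L$. For $x\in\mathrm B$,
$$f_h(x)=F_h(x)=\int\kappa_x(z)F(x+h(z-x))\,dz,$$
and $\int\kappa_xP=P(x)$ for every polynomial $P$ of degree less than $r$. For $t\in[0,1]$, the map $x\mapsto x+th(z-x)$ has Jacobian at least $2^{-d}$. Minkowski's inequality and Taylor's formula therefore give, for any function $G$ for which the right-hand sides are finite,
$$\|G_h-G\|_{L^2(\mathrm B)}\le C\|G\|_2,\qquad\|G_h-G\|_{L^2(\mathrm B)}\le Ch^r\|\nabla^rG\|_2.$$
Apply the first bound to the part of $F$ with frequencies above $1/h$ and the second to the rest. This yields $\|f_h-f\|_{L^2(\mathrm B)}\le Ch^\beta$ for all $h\le1/2$, and hence $\mathfrak b\le Ch^\beta$.

Let $n$ be large and $m\le m_n^*$. Then
$$\frac m{n\alpha}\le\frac{K_*^{2\beta}}n\le K_*^{1-d},\qquad(n\alpha^2)^{-1/(2d-1)}\le K_*^{-1},$$
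so $h\le C_0/K_*\le1/2$. Therefore $h^\beta\sqrt{m/\alpha}\le C\sqrt{m/m_n^*}$. If $\alpha>a$, then $m_n^*=1/\alpha$, so in every case $m(\alpha-a)\le m/m_n^*$. Since $m_n^*\le Cn$, Proposition 1.3 gives
$$\sup_{f\in\mathcal D_a^\beta(L)}\mathrm{TV}\big(M_{n,m}\mathbb P^n_{\mathcal R[f]},\mathbb P_f^m\big)\le C\sqrt{m/m_n^*}+2e^{-m/4}.\tag{5.3}$$

After enlarging $C$, the right-hand side bounds $\delta_{n,m}$ trivially for small $n$ and for $m>m_n^*$. The deficiency is nondecreasing in $m$, because points can be discarded. Replacing $m$ with $m+\lceil4\log n\rceil$ proves the claim. ∎

*Proof of Theorem 2.2.* We first construct a density with a region of low intensity, and then perturb it in two different ways.

Let $n$ be so large that $\alpha\le1/(4|\mathrm B|)$. On $\mathrm B$ put
$$f_0:=2\alpha\chi+c_\alpha(1-\chi),$$
where $c_\alpha$ makes $f_0$ a density. Then $1\le c_\alpha|\mathrm B|\le4/3$. The extension $c_\alpha\chi(\cdot/4)+(2\alpha-c_\alpha)\chi$ has Sobolev norm bounded uniformly in $\alpha$.

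Consider perturbations $\Delta$ supported in $\mathrm B_{1/4}$, with $|\Delta|\le\alpha$ and $\int\Delta=0$. Then $f_0+\Delta$ is a density with values in $[\alpha,b]$. It is at least $1/|\mathrm B|$ on $\mathrm B\setminus\mathrm B_{1/2}$, so
$$\mathcal R[f_0+\Delta](s,u)\ge c\qquad\text{for }|u|\le1/4.\tag{5.4}$$
We choose $L_{\beta,d}$ so that $f_0+\Delta\in\mathcal D_a^\beta(L_{\beta,d})$ whenever, in addition, $\|\Delta\|_\beta\le1$.

By passing to subsequences, we may assume that $m/(\alpha K_1^{2\beta})$ either tends to infinity or stays bounded. The first case uses the following lemma, which is proved after the theorem.

**Lemma 5.2.** *Let $\zeta(x):=\chi(2x)\sin(K_1x_1)$. Then $\int\zeta=0$, $\|\zeta\|_\beta\le CK_1^\beta$ and, for large $n$, $\|\zeta\|_2^2\ge c$. Suppose that $f$ and $f+tK_1^{-\beta}\zeta$ are densities, where $t\ge0$, and that $\mathcal R[f]\ge c_0>0$ for $|u|\le1/4$. Then the laws of their tomographic samples of size $n$ are within $Ct/\sqrt{c_0}$ in total variation.*

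*Case 1: $m/(\alpha K_1^{2\beta})\to\infty$.* By (2.1), $K_1^{-\beta}\le\alpha$. Hence $f_t:=f_0+tK_1^{-\beta}\zeta$ belongs to the class for all $t\in[0,t_0]$, where $t_0>0$ is a small constant.

Under $\mathbb P^m_{f_t}$, the average of $\zeta$ over the sample has mean $tK_1^{-\beta}\|\zeta\|_2^2$. Its variance is at most $C\alpha/m=o(K_1^{-2\beta})$. Fix $\eta\in(0,t_0)$ and distinct $t_1,\dots,t_N\in[0,\eta]$. By Chebyshev's inequality, there are disjoint sets $A_1,\dots,A_N$, depending on $n$, with $\mathbb P^m_{f_{t_l}}(A_l)\to1$.

For any kernel $M$, some $l$ satisfies $M\mathbb P^n_{\mathcal R[f_0]}(A_l)\le1/N$. By (5.4) and Lemma 5.2, $M\mathbb P^n_{\mathcal R[f_{t_l}]}(A_l)\le1/N+C\eta$. Hence $\liminf\delta_{n,m}\ge1-1/N-C\eta$. Now let $N\to\infty$ and $\eta\to0$.

*Case 2: $m/(\alpha K_1^{2\beta})$ is bounded.* Since $m/m_n^*\to\infty$, we have $K_2/K_1\to0$. Thus eventually $m_n^*=\alpha K_2^{2\beta}$, and
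$$\alpha m_n^*/K_2^d=(K_2/K_1)^{2\beta+d-1}\to0.\tag{5.5}$$
By monotonicity of the deficiency, we may decrease $m$ so that $m\alpha/K_2^d\to0$ while still $m/m_n^*\to\infty$.

Put $K:=\lceil D_0K_2\rceil$, with a constant $D_0\ge1$ to be fixed in Lemma 5.3. Divide a fixed cube inside $\mathrm B_{1/4}$ into $p:=K^d$ congruent cubes. Fix $\varphi\in C_c^\infty((0,1)^d)$ with $|\varphi|\le1$, $\int\varphi=0$ and $\varphi=1$ on some small cube. Let $\varphi_k$ be its copy on the $k$-th cube, obtained by translating and rescaling the argument. Then $\varphi_k=1$ on a cube $E_k$ of volume $c_1/p$. For $\omega\in\{-1,0,1\}^p$ set
$$f_\omega:=f_0+\alpha\sum_k\omega_k\varphi_k,$$
so that $f_\omega=(2+\omega_k)\alpha$ on $E_k$.

Disjointness of the supports for integer orders, together with Hölder's inequality in the Fourier domain, gives
$$\|f_\omega-f_0\|_\beta^2\le C_1\alpha^2K^{2\beta}\,\#\{k:\omega_k\ne0\}/p,$$
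where we may take $C_1\ge1$. Draw the $\omega_k$ independently, with
$$\mathbb P(\omega_k=1)=\mathbb P(\omega_k=-1)=\varrho:=(4C_1\alpha^2K^{2\beta})^{-1}.$$
By (2.1), $\varrho\le1/4$, and by (5.5), $\varrho p\to\infty$. With probability tending to one, at most $4\varrho p$ coordinates are nonzero, and then $f_\omega\in\mathcal D_a^\beta(L)$.

Our assumptions on $m$ give
$$\lambda:=m\alpha c_1/p\to0,\qquad t:=\lambda\varrho p\asymp m/m_n^*\to\infty.$$
Put $\vartheta:=\varrho/(1-2\varrho)\le1/2$. Given $\omega$ and $m$ points, let $N_v$, for $v\in\{-1,0,1\}$, be the number of indices $k$ such that $\omega_k=v$ and $E_k$ contains one of the points. For integers $l\ge0$ define the events
$$A_l:=\big\{N_1\le3.01t+l,\quad N_{-1}\le1.01t+l,\quad N_0\ge1.99t/\vartheta-l\big\}.$$
We show that $A_0$ is likely for a direct sample and unlikely for the output of any kernel.

Suppose first that the points are i.i.d. from $f_\omega$, and let $n_v:=\#\{k:\omega_k=v\}$. Given $\omega$, the number of points in $\bigcup_{\omega_k=v}E_k$ is binomial with mean $(2+v)\lambda n_v$. It exceeds $N_v$ by at most the number of pairs of points that share one of these cubes. The mean of that number is at most $9\lambda^2n_v$. Since $n_v/\mathbb E[n_v]\to1$ in probability, $\lambda\to0$ and $t\to\infty$, we obtain
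$$N_1/t\to3,\qquad N_{-1}/t\to1,\qquad\vartheta N_0/t\to2$$
in probability. Thus $A_0$ has probability tending to one.

For tomographic data we use the next lemma, also proved below.

**Lemma 5.3.** *Fix $k$ and all coordinates of $\omega$ except $\omega_k$. Let $\mathbb E_v$ denote expectation under $\mathbb P^n_{\mathcal R[f_\omega]}$ with $\omega_k=v$. If $D_0$ is a large enough constant, then every statistic $G$ with values in $[0,1]$ satisfies*
$$\mathbb E_0[G]\le1.1\sqrt{\mathbb E_1[G]\,\mathbb E_{-1}[G]}+e^{-cn/K}.$$

Now let the points be produced by an arbitrary kernel $M$, and let $\mathbb Q$ be the joint law of $\omega$ and the points. Let $N_v^{(k)}$ be the count $N_v$ with the index $k$ omitted. Let $G_k$ be the indicator of the event that $E_k$ contains a point and that
$$N_1^{(k)}\le3.01t+l,\qquad N_{-1}^{(k)}\le1.01t+l,\qquad N_0^{(k)}\ge1.99t/\vartheta-l-1.$$
As a function of $\omega$ and the points, $G_k$ does not involve $\omega_k$. Moreover,
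$$\sum_kG_k\mathbf 1_{\{\omega_k=0\}}=N_0\mathbf 1_{A_l},\qquad\sum_kG_k\mathbf 1_{\{\omega_k=\pm1\}}\le N_{\pm1}\mathbf 1_{A_{l+1}}.$$

Apply Lemma 5.3 to the integral of $G_k$ against $M$. Multiply by $\varrho$, average over the other coordinates of $\omega$, and sum over $k$. The Cauchy–Schwarz inequality yields
$$\vartheta\,\mathbb E_{\mathbb Q}[N_0\mathbf 1_{A_l}]\le1.1\sqrt{\mathbb E_{\mathbb Q}[N_1\mathbf 1_{A_{l+1}}]\ \mathbb E_{\mathbb Q}[N_{-1}\mathbf 1_{A_{l+1}}]}+pe^{-cn/K}.$$
Suppose $l+1\le t/100$. The left-hand side is then at least $1.98t\,\mathbb Q(A_l)$. The first term on the right is at most $1.1\sqrt{3.02\cdot1.02}\;t\,\mathbb Q(A_{l+1})$. Hence
$$\mathbb Q(A_l)\le0.98\,\mathbb Q(A_{l+1})+pe^{-cn/K}.$$
Iterating, and using $K\le Cn^{1/3}$, we find
$$\mathbb Q(A_0)\le0.98^{\lfloor t/100\rfloor}+50K^de^{-cn/K}\to0,$$
uniformly in $M$.

The average over $\omega$ of $\mathrm{TV}(M\mathbb P^n_{\mathcal R[f_\omega]},\mathbb P^m_{f_\omega})$ therefore tends to one, uniformly in $M$. Since $f_\omega$ belongs to the class with probability tending to one, $\delta_{n,m}\to1$. ∎

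*Proof of Lemma 5.2.* The function $\zeta$ is odd, and $\|\zeta\|_2^2\to\|\chi(2\,\cdot)\|_2^2/2$. Its Fourier transform is a combination of two translates of a fixed Schwartz function, centred at $(\pm K_1,0,\dots,0)$. This gives $\|\zeta\|_\beta\le CK_1^\beta$.

It also shows that $|\mathcal F[\zeta]|\le CK_1^{-d}$ on $\mathrm B_{K_1/2}$. Splitting the second integral in (1.4) at $\|\xi\|=K_1/2$ gives $\|\mathcal R[\zeta]\|^2\le CK_1^{1-d}$. Since $\mathcal R[\zeta]$ vanishes for $|u|>1/4$, the $\chi^2$-divergence for one observation is at most
$$Cc_0^{-1}t^2K_1^{-2\beta+1-d}=Ct^2/(c_0n).$$
The claim follows from (b). ∎

*Proof of Lemma 5.3.* Let $g_v$ be the density of one observation when $\omega_k=v$. Let $\mathcal H\subset\mathcal Z$ be the set of hyperplanes meeting the $k$-th cube. Then $g_{\pm1}=g_0(1\pm\eta)$, where $\eta$ vanishes outside $\mathcal H$ and $|\eta|\le1$. By (5.4) and $|\mathcal R[\varphi_k]|\le CK^{1-d}$, we also have $|\eta|\le C\alpha K^{1-d}$.

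As $g_0\le C$, the set $\mathcal H$ has $g_0$-probability at most $C_2/K$. By (a), outside an event of probability at most $e^{-cn/K}$, no more than $2C_2n/K$ of the observations $z_1,\dots,z_n$ lie in $\mathcal H$. In that case
$$\prod_i\big(1-\eta(z_i)^2\big)\ge1-Cn\alpha^2K^{1-2d}\ge1-CD_0^{1-2d}\ge1.1^{-2},$$
provided $D_0$ is large enough. Outside the exceptional event we therefore have
$$g_0^{\otimes n}\le1.1\big(g_1^{\otimes n}g_{-1}^{\otimes n}\big)^{1/2}.$$
Multiply by $G$, integrate, and apply the Cauchy–Schwarz inequality. ∎

### 5.4 Proofs of Section 3

*Proof of Corollary 3.1.* For fixed $a>0$ and large $n$, the parameter $\alpha$ in (1.2) equals $a$. Inequality (5.3) was proved for every integer $r\ge\beta$, and its right-hand side tends to zero. ∎

*Proof of Theorem 3.2.* Since $a$ is fixed and $\beta\ge d/2$, we have $m_n^*\asymp K_1^{2\beta}$. By Lemma 5.2, for every small fixed $t>0$, the density $f_t:=f+tK_1^{-\beta}\zeta$ belongs to $\mathcal D_a^\beta(L)$ for large $n$. Since $f\ge a$, the same lemma shows that the two tomographic laws are within $C(a)\,t$ in total variation.

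Under $\mathbb P_f^m$ and $\mathbb P^m_{f_t}$, the means of the sample average of $\zeta$ differ by at least $ctK_1^{-\beta}$. Its variance is at most $1/m=o(K_1^{-2\beta})$. Hence there are sets $A_n\subseteq\mathrm B^m$ with $\mathbb P_f^m(A_n)\to1$ and $\mathbb P^m_{f_t}(A_n)\to0$. Applying (3.1) first to $f$ and then to $f_t$ gives
$$p_n(f)\le M_n\mathbb P^n_{\mathcal R[f]}(A_n)+o(1)\le M_n\mathbb P^n_{\mathcal R[f_t]}(A_n)+C(a)\,t+o(1)\le C(a)\,t+o(1).$$
Letting $t\to0$ completes the proof. ∎
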